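# When Does The Bayesian Level Set Method Learn The Perimeter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian level set method models a binary image as the sign of a Gaussian field with Cameron–Martin space $H^\alpha$. Dunbar, Dunlop, Elliott, Hoang and Stuart showed that its samples have finite perimeter when $\alpha>1+d/2$, and observed numerically that the posterior perimeter concentrates near the true one. We ask whether this persists as the noise vanishes. For deblurring of order $\kappa\in[1,3/2)$ there is a second, sharp threshold: the perimeter of every interface of class $C^\beta$, $\beta>1$, is learned if and only if $\alpha\le 7/2$. Infinitely smooth interfaces are learned for every $\alpha>1+d/2$ and every $\kappa\ge1$. For any finite smoothness, however, a strong blur and a smooth prior make the posterior overestimate the perimeter by an arbitrarily large factor along a sequence of noise levels, although the image is recovered in $L^1$.

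## 1. Introduction

### 1.1. Problem Statement

Let $D=\mathbb R^d/\mathbb Z^d$ with $d=2,3$, and let $S$ be the sign function. A *defining function* is a function $\phi\in C^1(D)$ whose zero set $\Gamma$ is nonempty and contains no critical point. We observe the image $u^\dagger=S(\phi)$ through
$$y=Ku^\dagger+\sigma\eta,\qquad K=(1-\Delta)^{-\kappa/2},\quad\kappa\ge1,\tag{1.1}$$
where $\eta$ is white noise on $L^2(D)$.

The prior $\mu_0$ is a centred stationary Gaussian measure, independent of $\sigma$, with covariance eigenvalues comparable to $(1+|k|^2)^{-\alpha}$. This includes the level set priors of [7]. Throughout we assume $\alpha>1+d/2$. The posterior is
$$\mu^y(dv)\propto\exp\Big(\sigma^{-2}\langle y,KS(v)\rangle-\tfrac12\sigma^{-2}\|KS(v)\|_{L^2}^2\Big)\mu_0(dv).$$
Let $\operatorname{Per}(v)$ be half the total variation of $S(v)$, and let $\mathbb E$ denote expectation over the data. The posterior *learns the perimeter* at $\phi$ if, for every $\epsilon>0$,
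$$\lim_{\sigma\to0}\mathbb E\,\mu^y\big(|\operatorname{Per}(v)-\operatorname{Per}(\phi)|>\epsilon\big)=0.$$
It *overestimates by the factor* $M>1$ if
$$\liminf_{\sigma\to0}\mathbb E\,\mu^y\big(\operatorname{Per}(v)\le M\operatorname{Per}(\phi)\big)=0.$$
The perimeter is only lower semicontinuous in $L^1$, so recovery of the image does not decide between these outcomes.

### 1.2. Background

The Bayesian level set method was developed in [13, 8]. The paper [7] relates it to perimeter regularization. It proves that posterior samples have finite perimeter, and reports experiments with $\alpha=3$ in which the true perimeter is recovered. It uses finitely many observations; we use (1.1) so that the truth is identifiable.

The closest consistency theorem we know is that of Afkham, Knudsen, Rasmussen and Tarvainen [2]. It gives $L^2$ rates for a smoothed threshold and a prior rescaled with the noise. Li and Ghosal [16] obtain nearly optimal rates, in volume of symmetric difference, for priors on star-shaped sets. These losses do not control the perimeter. Doob's theorem [11] does, but only for prior-almost every truth. Convergence of total variation regularization is studied in [1, 12], and overcrowding of zeros of Gaussian fields in [5, 18].

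We borrow several ideas: the prior mass and testing method [11], Ingster's second moment method [14], Yomdin's covering of near-critical values [19], Markov's moment problem [15], and Freedman's use of Baire category [10]. The preference of negative Sobolev norms for fine layers is familiar from the study of microstructure [17].

### 1.3. Our Contribution

1. We prove that the perimeter is learned under an explicit condition on $\alpha$, $\kappa$ and the smoothness of $\Gamma$ (Theorem 3.1). The condition holds for all $C^\infty$ interfaces.
2. For $1\le\kappa<3/2$ we prove that all $C^\beta$ interfaces, $\beta>1$, are learned exactly when $\alpha\le7/2$ (Corollary 4.3). The value $\alpha=3$ of [7] is on the good side.
3. We show that the overestimation factor can be arbitrarily large at any finite smoothness (Theorem 4.2).

### 1.4. Some Notation

Write $\|f\|_m=\|(1-\Delta)^{m/2}f\|_{L^2}$, $u=S(v)$ and
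$$s=\alpha-d/2>1,\qquad\bar\alpha=\alpha-1/2,\qquad q=\kappa-1/2.$$
The symbol $s'$ denotes a non-integer in $(1,s)$, taken as close to $s$ as needed. Prior samples lie in $C^{s'}$. Constants $c,C>0$ do not depend on the quantities being sent to a limit. Sums over $r$ run over dyadic $r\le1$.

Let $\delta=\operatorname{dist}(\cdot,\Gamma)\asymp|\phi|$. Choose cutoffs $0\le\chi_r\le1$ that vanish on $\{\delta\le r\}$, equal one on $\{\delta\ge2r\}$, and satisfy $|\nabla^j\chi_r|\le C_jr^{-j}$. By interpolation, $\|S(\phi)\chi_r\|_m\le Cr^{1/2-m}$ for $m\ge1$. Hence, for $p>q$,
$$\psi_p:=S(\phi)\sum_r r^p\chi_r\in H^\kappa,\qquad|\psi_p|\asymp\delta^p.\tag{1.2}$$
Let $\varphi_r=r^{-d}\varphi(\cdot/r)$, where $\varphi\in C_c^\infty$ has integral one and as many vanishing moments as required. By Plancherel's theorem,
$$\|f\|_{-\kappa}^2\le C\sum_r r^{2\kappa}\|f*\varphi_r\|_{L^2}^2.\tag{1.3}$$

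### 1.5. Outline Of The Paper

Section 2 gives estimates for the prior and posterior. Section 3 proves the positive result and Section 4 the negative ones. Appendix A proves the two estimates for the prior.

## 2. The Level Set Prior And Posterior

### 2.1. Prior

We use three standard facts. The Gaussian inequalities used in this paper are in [6].

**(P1) Decomposition.** By Borell's inequality, for $N\ge1$ and outside an event of probability $e^{-3N}$, we have $v=f+g$ with $\|f\|_{C^{s'}}\le C$ and $\|g\|_\alpha^2\le CN$. Taylor's theorem and the Bramble–Hilbert lemma [9] then give, on each cube $Q$ of side $r$, a polynomial $P$ of degree at most $\alpha$ with
$$\sup_Q\big(|v-P|+r|\nabla(v-P)|\big)\le Cr^{s'}(1+|g|_Q).\tag{2.1}$$
Here $|g|_Q$ is the top order $H^\alpha(Q)$ seminorm. It increases with $Q$, and $\sum|g|_Q^2\le CN$ over any family with bounded overlap. The same holds in any fixed smooth coordinates.

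**(P2) Resampling.** Divide the dyadic cubes of side $r\le1/8$ into $8^d$ classes, within each of which the dilates $4Q$ are disjoint. Given a class, we can realize $v$ so that on each of its cubes $3Q$, with centre $x_Q$,
$$v(x)=v_0(x)+cr^s\,\xi_Q\cdot\big(1,(x-x_Q)/r\big).$$
The field $v_0$ and the vectors $\xi_Q\sim\mathcal N(0,I_{d+1})$ are all independent.

To see this, cut the affine functions off inside $4Q$. By interpolation between integer orders, their sum has squared $H^\alpha$ norm at most $Cc^2\sum|\xi_Q|^2$. For small $c$ its covariance is therefore dominated by that of $v$.

**(P3) Chernoff bounds.** If $Y$ is a sum of independent variables in $[0,b]$, then each of $Y\le2EY+bN$ and $EY\le2Y+2bN$ fails with probability at most $e^{-N}$.

The first estimate says that it is expensive to be close to $u^\dagger$ with the wrong perimeter. Set
$$W(v)=\int_{\{u\ne u^\dagger\}}|\phi|^{1/2}\,dx.$$

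**Proposition 2.1.** *Let $\phi$ be a defining function, $b>\max(1,\bar\alpha/3)$ and $h=N^{-b/(d-1)}$. For large $N$ there is an event of prior probability at most $e^{-N}$ outside which $W(v)\le h^{3/2}$ implies $\operatorname{Per}(v)=\operatorname{Per}(\phi)+o(1)$, uniformly as $N\to\infty$.*

The second estimate bounds the prior mass near a target image $S(F)$.

**Proposition 2.2.** *Let $\phi$ be a defining function, $\ell\to0$ and $h=o(\ell)$. Let $F,G$ be continuous functions, depending on $\ell$, such that:*

*(a) $F$ and $G$ have the sign of $\phi$ on $\{\delta\ge2\ell\}$, $|F-G|\le Ch$ on $\{\delta\le2\ell\}$, and $\|G\|_\alpha\le Ch\ell^{-\bar\alpha}\log(1/\ell)$.*

*(b) For each fixed $M\ge1$ and small $\ell$, the set $\{|F|\le Mh\}$ meets every ball of radius $r$ in volume at most $CMhr^{d-1}$. Each set $\{0<\pm F<Mh\}$ meets every ball $B(x,\ell/4)$, $x\in\Gamma$, in volume at least $cMh\ell^{d-1}$. Here $c,C$ do not depend on $M$.*

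*Then for $1\le\kappa<3/2$, $\epsilon>0$ and small $\ell$,*
$$\mu_0\big(\|u-S(F)\|_{-\kappa}\le Ch\ell^{\kappa-1/2}\big)\ge\exp(-\ell^{1-d-\epsilon}).$$

Both propositions are proved in Appendix A.

### 2.2. Posterior

In the next lemma the image generating the data need not be binary.

**Lemma 2.3.** *Let $y=K\bar u+\sigma\eta$ with $\bar u\in L^2$, and suppose that*
$$\mu_0(\|u-\bar u\|_{-\kappa}\le\rho)\ge e^{-N/100},\qquad N=\rho^2/\sigma^2.\tag{2.2}$$

*(i) If $\mu_0(B)\le e^{-N}$, then $\mathbb E\mu^y(B)\le2e^{-N/800}$.*

*(ii) For nonzero $\psi\in H^\kappa$ and $T\ge1.2$,*
$$\mathbb E\mu^y\big(\langle u-\bar u,\psi\rangle\ge T\rho\|\psi\|_\kappa\big)\le3e^{-T^2N/800}.$$

*Proof.* Put $g_v=K(u-\bar u)/\sigma$. The posterior density is proportional to $\Lambda=\exp(\langle\eta,g_v\rangle-\|g_v\|_{L^2}^2/2)$. Jensen's inequality on the set in (2.2) shows that, with probability at least $1-e^{-x^2/2}$,
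$$\int\Lambda\,d\mu_0\ge\exp\big(-N/100-(\sqrt N+x)^2/2\big).$$
For (i), use $\mathbb E\int_B\Lambda\,d\mu_0=\mu_0(B)$ and $x=\sqrt N/20$.

For (ii), put $n=K^{-1}\psi/\|\psi\|_\kappa$ and $x=T\sqrt N/20$. The event $\langle\eta,n\rangle>x$ has probability at most $e^{-x^2/2}$. For $v$ in the set considered, $\langle g_v,n\rangle\ge T\sqrt N$, so
$$\mathbb E[\Lambda\,1_{\langle\eta,n\rangle\le x}]\le e^{-(T\sqrt N-x)^2/2}.$$
The claim follows, since $T\sqrt N-x=0.95\,T\sqrt N$ and $\sqrt N+x\le0.89\,T\sqrt N$. ∎

When (2.2) holds, we call an event *negligible* if its expected posterior mass is at most $Ce^{-cN}$.

## 3. Perimeter Learning

**Theorem 3.1.** *Let $\kappa_*=\min(\kappa,3/2)$, and let $\phi\in C^\beta$ be a defining function with $\beta>\max(1,\kappa-1/2)$. The posterior learns the perimeter at $\phi$ if*
$$\alpha<\frac72+\frac{3(\beta-1)}{\kappa_*+1/2}.\tag{3.1}$$

*Proof.* Put $\beta_1=\min(\beta,\bar\alpha)$ and $b_*=1+(\beta_1-1)/(\kappa_*+1/2)$. Then $b_*>\max(1,\bar\alpha/3)$. This follows from (3.1) if $\beta_1=\beta$, and from $b_*\ge(\bar\alpha+1)/2$ otherwise.

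*Prior mass.* With $\phi_r=\phi*\varphi_r$ and a small fixed dyadic $r_0$, define
$$G_\ell=\phi_{r_0}+\sum_{2\ell\le r\le r_0}(1-\chi_r)(\phi_{r/2}-\phi_r),\qquad\ell\ge0.$$
The terms with $r\ge\delta$ telescope, so $|G_\ell-\phi|\le C\min(\ell+\delta,r_0)^\beta$. For small $r_0$ this is at most $|\phi|/2$ on $\{\delta\ge2\ell\}$. The term indexed by $r$ has $H^m$ norm at most $Cr^{\beta+1/2-m}$. Hence Proposition 2.2 applies with $F=\phi$, $G=G_\ell$ and $h=\ell^{\beta_1}$.

Use it with the order $\kappa_1=\kappa$ if $\kappa<3/2$, and with $\kappa_1$ slightly below $3/2$ otherwise. Then (2.2) holds for $\bar u=u^\dagger$ when $\ell$ is determined from $\sigma$ by
$$\rho=C\ell^{\beta_1+\kappa_1-1/2},\qquad N=\rho^2/\sigma^2=100\,\ell^{1-d-\epsilon}.$$

*Testing.* If $\kappa<3/2$, take $\psi=\psi_p$ with $p$ slightly above $q$. Otherwise take $p=1$ and $\psi=G_0$, which lies in $H^\kappa$ because $\beta>q$. In both cases $\psi$ has the sign of $\phi$ and $|\psi|\asymp\delta^p$. Lemma 2.3(ii), applied to $-\psi$, gives
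$$\int_{\{u\ne u^\dagger\}}\delta^p\le C\rho$$
outside a negligible event.

*Conclusion.* Since $p\ge1/2$, splitting the domain at $\delta=\rho^{1/(p+1)}$ gives $W(v)^{2/3}\le C\rho^{1/(p+1)}$. Fix $b$ strictly between $\max(1,\bar\alpha/3)$ and $b_*$. If $\epsilon$, $\kappa_1$ and $p$ are close enough to their limiting values, the right side is at most $N^{-b/(d-1)}$ for small $\sigma$. Now apply Proposition 2.1 and Lemma 2.3(i). ∎

**Remark 1.** The first two steps, with $\psi=\psi_p$ and any $p>q$, show that $u\to u^\dagger$ in $L^1$ under the posterior for all $\alpha$, $\kappa$ and $\beta>1$. In particular, the image is recovered in all the examples below.

## 4. Failure Of Perimeter Learning

Let $\mathcal D^\beta$ be the set of defining functions in the $C^\beta$ closure of $C^\infty(D)$ whose zero set is diffeomorphic to $\mathbb T^{d-1}$. For $d=2$ this means one closed curve. It is a nonempty open subset of a Banach space. A property is *generic* if it holds on a dense $G_\delta$ subset.

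**Theorem 4.1.** *For $1\le\kappa<3/2$ there is $M_\kappa>1$ with the following property. For every $\alpha>7/2$ there is $\beta>1$ such that, for generic $\phi\in\mathcal D^\beta$, the posterior overestimates by the factor $M_\kappa$.*

**Theorem 4.2.** *Let $\beta>1$, let $n\ge3$ be odd, and suppose that $\kappa\ge(n+1)(\beta+1)$ and $\alpha\ge6nd\kappa$. For generic $\phi\in\mathcal D^\beta$, the posterior overestimates by every factor $M\in(1,n)$.*

Theorems 3.1 and 4.1 give the threshold.

**Corollary 4.3.** *Let $1\le\kappa<3/2$ and $\alpha>1+d/2$. The posterior learns the perimeter at every defining function in $\bigcup_{\beta>1}C^\beta$ if and only if $\alpha\le7/2$.*

**Remark 2.** Here is a heuristic explanation. Unresolved ripples of height $w$ look like a grey layer, which three parallel sheets fit better than one. The sheets arise from $v\approx A(t^3-w^2t/4)$, where $t$ is the normal coordinate. Their cost in prior log-probability is about $A^2+(Aw^3)^{-(d-1)/s}$, which is $w^{-3(d-1)/\bar\alpha}$ for the best $A$. Copying ripples of wavelength slightly above $w$ costs about $w^{-(d-1)}$. The sheets are cheaper when $\bar\alpha>3$.

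### 4.1. Preliminaries

Fix a smooth $\phi_0\in\mathcal D^\beta$, and now let $\Gamma$ be its zero set, with area $|\Gamma|$. Let $t$ be a smooth defining function with the sign of $\phi_0$, equal to the signed distance near $\Gamma$. Put $u_0=S(t)$.

Near $\Gamma$ we use normal coordinates $(z,t)$, $z\in\mathbb T^{d-1}$, with Jacobian $J$. For functions supported there, Sobolev norms are equivalent to those computed in $(z,t)$. In particular,
$$\|R\|_{-\kappa}^2\le C\int\|R(z,\cdot)\|_{\dot H^{-\kappa}(\mathbb R)}^2\,dz.\tag{4.1}$$
If $\nu(z)$ counts the sign changes of $u(z,\cdot)$ in a window $|t|<w_1$ with $w_1\to0$, slicing [3] gives
$$\operatorname{Per}(v)\ge(1-o(1))\int_\Gamma\nu\,dS.\tag{4.2}$$
Let $P$ be a monic polynomial of odd degree $n$ with simple real roots. The hypotheses of Proposition 2.2 hold for
$$F=G=wP(t/w),\qquad h=\ell^{\bar\alpha}w^{1-n},\qquad\text{provided }h=o(w),\ w=o(\ell).\tag{4.3}$$
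Indeed, $\|G\|_\alpha\le Cw^{1-n}$, and $\{|F|\le Mh\}$ consists of $n$ layers of thickness comparable to $Mh$.

**Lemma 4.4.** *Let $M'>M$. Suppose that for every smooth $\phi_0\in\mathcal D^\beta$ there are $\sigma_k\to0$ and smooth $f_k\to0$ in $C^\beta(\mathbb T^{d-1})$ such that $\mathbb E\mu^y(\operatorname{Per}(v)\le M'|\Gamma|)\to0$ for the truths $S(t-f_k(z))$. Then overestimation by $M$ is generic.*

*Proof.* Let $O_j$ be the set of $\phi$ for which there are $\sigma<1/j$ and $L>M\operatorname{Per}(\phi)$ with $\mathbb E\mu^y(\operatorname{Per}(v)\le L)<1/j$. It is open, because $\operatorname{Per}(\phi)$ is continuous on $\mathcal D^\beta$ and, for fixed $\sigma$, the law of $y$ is continuous in total variation. It is dense, because $S(t-f_k)$ has the defining function $\phi_0-\chi(t)f_k\phi_0/t$ for a fixed cutoff $\chi$. Take $\bigcap_jO_j$. ∎

The next lemma says that the posterior reproduces normal moments line by line, and not merely on average.

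**Lemma 4.5.** *Assume (2.2) with $N\to\infty$. Let $u_*$ be bounded by one and independent of $z$ near $\Gamma$, with $\|\bar u-u_*\|_{-\kappa}\le C\rho$. Fix an integer $j\ge0$ and $\epsilon\in(0,1)$. Put $A=\alpha+4$ and $L=N^{-1/(d-1)-A\epsilon}$. For $0<w_1\le L$ define*
$$m_j(z)=\int_{|t|<w_1}t^j(u-u_*)\,dt.$$
*Outside a negligible event,*
$$\|m_j\|_{L^1}\le C\Big(\rho N^{A\epsilon}L^{j-q}+w_1^{j+1}N^{-\epsilon}+\int_{\delta>w_1}\delta^j|u-u_*|\Big).\tag{4.4}$$

*Proof.* Let $\pi_i(z)$ be a smooth partition of unity on a grid of spacing comparable to $L$. Comparing $m_j$ with its local averages gives
$$\|m_j\|_{L^1}\le\sum_i\Big|\int\pi_im_j\Big|+C\sup_{|z'|\le CL}\|m_j(\cdot+z')-m_j\|_{L^1}.\tag{4.5}$$
Let $\chi$ be a cutoff equal to one on $[-1,1]$. The functions $J^{-1}t^j\chi(t/L)\sum_i\pm\pi_i(z)$ have $H^\kappa$ norm at most $CL^{j-q}$, and there are at most $\exp(CN^{1+2A\epsilon})$ of them. Apply Lemma 2.3(ii) to all of them, with $T$ a large multiple of $N^{A\epsilon}$. This bounds the sum in (4.5) by the first and third terms of (4.4).

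It remains to bound the supremum. By Lemma 2.3(i), we may do so outside an event of prior probability $e^{-N}$. Choose dyadic numbers $r,r_1$ and a threshold $\tau$ by
$$r\asymp N^{-(1+\epsilon)/(d-1)},\qquad r_1\asymp rN^{-(\alpha+2)\epsilon},\qquad\tau=r^sN^{-\epsilon}.$$
By (P2) at scale $r$, the event $|v(z,0)|\le\tau$ has conditional probability at most $CN^{-\epsilon}$. By (P3), applied to each class, the set of such $z$ has measure at most $CN^{-\epsilon}$, except with probability $Ce^{-3N}$.

Tile $\{|t|\le r_1/2\}$ by coordinate cubes of side $r_1$. For $s'$ close to $s$, (2.1) gives polynomials $P$ with
$$|v-P|\le Cr_1^{s'}\le C\tau N^{-\alpha\epsilon}$$
on all but $CN$ of them. Let $\tilde u=S(P)$ on these cubes and $\tilde u=0$ on the others.

Outside a set of $z$ of measure $CN^{-\epsilon}$, the line through $z$ lies in a good cube and $|P(z,0)|\ge\tau/2$. On such a line, the Remez inequality shows that $u\ne\tilde u$ on at most a fraction $CN^{-\epsilon}$ of $(-w_1,w_1)$. Hence
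$$\|u-\tilde u\|_{L^1(|t|<w_1)}\le Cw_1N^{-\epsilon}.$$
Along each line parallel to a $z$ axis, $\tilde u$ has variation at most $C/r_1$. Since $L/r_1\le CN^{-\epsilon}$, the supremum in (4.5) is at most $Cw_1^{j+1}N^{-\epsilon}$. ∎

**Lemma 4.6.** *Let $U$ be bounded, piecewise continuous and compactly supported on $\mathbb R$. Suppose either that $m=\kappa$ and $U$ is smooth, or that $m=-\kappa>-3/2$ and $\int U=0$. Then, as $w\to0$,*
$$\|U(t/w)\|_m^2\sim|\Gamma|\,w^{1-2m}\|U\|_{\dot H^m}^2.$$

*Proof.* Let $\nu_w$ be the spectral measure of $w^2(1-\Delta)$ for the vector $w^{-1/2}U(t/w)$. Rescale the heat kernel by $w$ around points of $\Gamma$. By dominated convergence,
$$\int e^{-\tau x}\nu_w(dx)\to|\Gamma|\langle e^{\tau\partial^2}U,U\rangle,\qquad\tau\ge0.$$
So $\nu_w$ converges weakly to $|\Gamma|$ times the spectral measure of $-\partial^2$ for $U$, which has no atom at zero.

The claim is the convergence of $\int x^md\nu_w$. It follows by uniform integrability, because $\|U(t/w)\|_{m'}\le Cw^{1/2-m'}$ for $m'$ slightly further from zero than $m$. This last bound comes from interpolation in the first case and from (4.1) in the second. ∎

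### 4.2. Proof Of Theorem 4.1

*Step 1: profiles.* Let
$$U_1(t)=S(t)1_{|t|<1},\qquad U_3(t)=U_1(2t-1)+U_1(2t+1),\qquad e_1=\|U_1\|_{\dot H^{-\kappa}}<\infty.$$
By scaling and the triangle inequality, $\|U_3\|_{\dot H^{-\kappa}}\le2^{1/2-\kappa}e_1<0.71e_1$. Choose $\Psi\in C_c^\infty(-M_0,M_0)$ with $\|\Psi\|_{\dot H^\kappa}=1$ and $\int U_1\Psi\ge0.99e_1$. These objects depend only on $\kappa$.

The grey image $u_w=u_0-U_1(t/w)$ vanishes on $|t|<w$. For $P(t)=t^3-t/4$ we have $S(P(t/w))=u_w+U_3(t/w)$. Put $\rho_1=e_1|\Gamma|^{1/2}w^{q+1}$.

*Step 2: ripples.* Divide $\mathbb T^{d-1}$ into cubes of side $l$ with corners $z_i$. Put $w=l^{\beta'}$, where $\beta'>1$ is chosen in Step 5, and let $l\to0$. Take $\omega\in C_c^\infty((0,1)^{d-1})$ with $|\omega|\le1$ and $\int\omega=0$. For signs $\theta_i$ set
$$f_\theta(z)=w\sum_i\theta_i\,\omega\big((z-z_i)/l\big).$$
Then
$$S(t-f_\theta)=\bar u+\sum_i\theta_ia_i,\qquad\bar u=u_0\,1_{|t|>|f_\theta|}.$$
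Here $\bar u$ does not depend on $\theta$. The $a_i$ are bounded by one, have zero integral in $(z,t)$, and have disjoint supports of diameter at most $Cl$. Choose $\omega$ with $|\omega|=1$ outside a set so small that (4.1) gives $\|\bar u-u_w\|_{-\kappa}\le0.01\rho_1$.

In Steps 3 and 4 the data are generated by $\bar u$.

*Step 3: the noise level.* Since $\bar\alpha>3$, we can fix
$$\frac{3+q}{\bar\alpha+q}<\lambda_0<\lambda<1.$$
Use (4.3) with $n=3$ and $\ell=w^{\lambda_0}$. Then $h\ell^q=o(w^{q+1})$, and in particular $h=o(w)$. By Lemma 4.6, $\|S(F)-\bar u\|_{-\kappa}\le0.73\rho_1$ for small $w$. Proposition 2.2 therefore gives (2.2) with
$$\rho=0.75\rho_1,\qquad N=w^{-\lambda(d-1)},\qquad\sigma=\rho/\sqrt N.$$

*Step 4: extra sheets.* All statements in this step hold outside a negligible event. Put $\psi=\Psi(t/w)$. Lemma 4.6, and Lemma 2.3(ii) with $T=1.2$, give
$$\langle u_0-\bar u,\psi\rangle\ge0.97\rho_1\|\psi\|_\kappa,\qquad\langle u-\bar u,\psi\rangle\le0.9\rho_1\|\psi\|_\kappa.$$
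Subtract, and use $\rho_1\|\psi\|_\kappa\sim e_1w|\Gamma|$. For some $c_0>0$ depending only on $\kappa$,
$$\int_{|t|<M_0w}|u-u_0|\,dx\ge c_0w|\Gamma|.\tag{4.6}$$

We show that displacing a single sheet cannot account for (4.6). Take $u_*=u_0$, $j=0$ and $w_1=wN^{\epsilon/2}$ in Lemma 4.5. Since $\lambda<1$, for small $\epsilon$ we have $w_1\le L$, and the first two terms of (4.4) are $o(w)$.

Choose $p>q$ so close to $q$ that $w^q=o(w_1^p)$. Testing with $-\psi_p$ gives $\int\delta^p|u-u_0|\le C\rho$. Therefore
$$\int_{\delta>w_1/2}|u-u_0|=o(w),\qquad\text{and hence}\qquad\|m_0\|_{L^1}=o(w).\tag{4.7}$$

Consider a line with $\nu(z)\le1$. There are two possibilities.

- In the window, $u=S(t-t_1)$ for some $|t_1|<w_1$. Then $\int_{|t|<w_1}|u-u_0|\,dt=|m_0(z)|$.
- Otherwise $u\ne u_0$ on an entire half of the window. By (4.7) such lines have measure $o(1)$. They include all lines with $\nu=0$.

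Thus lines with $\nu\le1$ contribute $o(w)$ to (4.6). Any line contributes at most $4M_0w$, so $\{\nu\ge2\}$ has area at least $(c_1-o(1))|\Gamma|$, where $c_1=c_0/(4M_0)$. By (4.2), the event
$$B=\{\operatorname{Per}(v)\le(1+c_1/2)|\Gamma|\}$$
is negligible.

*Step 5: return to a binary truth.* Let $R=\sum b_ia_i$ with real coefficients $b_i$, and work in the coordinates $(z,t)$. For $r\ge l$, a ball of radius $Cr$ meets at most $C(r/l)^{d-1}$ of the supports, and $|a_i*\varphi_r|\le C(l/r)^{d+1}$. Together with the trivial bound for $r\le l$, this gives
$$\|R*\varphi_r\|_{L^2}^2\le Cl^d\min\big(1,(l/r)^3\big)\sum b_i^2.$$
By (1.3), the matrix $\mathsf G_{ij}=\sigma^{-2}\langle Ka_i,Ka_j\rangle$ has operator norm at most $Cl^{2\kappa+d}\sigma^{-2}$.

Draw $\theta$ uniformly and generate the data from $S(t-f_\theta)$. The density of this mixture with respect to the law under $\bar u$ has second moment
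$$E_{\theta,\theta'}e^{\theta\cdot\mathsf G\theta'}\le\exp\big(l^{1-d}\|\mathsf G\|^2/2\big)\le\exp\Big(CN\,l^{(d-1)(1-\lambda\beta')-(4\kappa+2)(\beta'-1)}\Big).$$
Choose $\beta'>1$, independently of $\phi_0$, so that the exponent of $l$ is positive. The second moment is then $e^{o(N)}$. By Cauchy–Schwarz, $\mathbb E\mu^y(B)\to0$ under the mixture, and hence for some choice of $\theta$ for each $l$.

For $1<\beta<\beta'$ we have $f_\theta\to0$ in $C^\beta$. Lemma 4.4 completes the proof, with $M_\kappa=1+c_1/4$. ∎

### 4.3. Proof Of Theorem 4.2

Take $\bar u=u^\dagger=S(t-w\cos2\pi kz_1)$ with $w=k^{-\beta-1}$ and integers $k\to\infty$. Its average over $z_1$ is $u_*=V(t/w)$, where $V=\frac2\pi\arcsin$ on $[-1,1]$ and $V=S$ elsewhere. The difference has only tangential frequencies of size at least $k$, so
$$\|u^\dagger-u_*\|_{-\kappa}\le Ck^{-\kappa}\le Cw^{n+1}.$$

Suppose $U:(-T,T)\to\{\pm1\}$, with $T\ge1$, changes sign fewer than $n$ times. Then $U=S(R)$ for a polynomial $R$ of degree less than $n$ whose largest coefficient has modulus one. Since $\int R(U-V)\ge\int_{-1}^1|R|(1-|V|)\ge c$,
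$$\max_{j<n}\Big|\int_{-T}^Tt^j(U-V)\,dt\Big|\ge c,\tag{4.8}$$
with $c$ independent of $T$.

Let $P$ minimize the coercive functional $\int_{-1}^1(|P|-PV)$ over monic polynomials of degree $n$. Then $\int_{-1}^1t^j(S(P)-V)=0$ for $j<n$. By (4.8), $P$ has $n$ simple roots in $(-1,1)$, so $S(P)=V$ outside that interval. Since $H^\kappa\subset C^n$, Taylor expansion of test functions gives $\|S(P(t/w))-u_*\|_{-\kappa}\le Cw^{n+1}$.

Use (4.3) with $\ell^{\bar\alpha}=w^{2n}$, so that $h=w^{n+1}$. Proposition 2.2, applied with order one, gives (2.2) with $\rho=Cw^{n+1}$, $N=\ell^{-d}$ and $\sigma=\rho/\sqrt N$. Testing with $-t^n$ shows that $\int\delta^n|u-u_0|\le Cw^{n+1}$ outside a negligible event.

Apply Lemma 4.5 with $\epsilon=1/A$ and $w_1=wN^{\epsilon/(2n)}$. Here $L\ge N^{-2}$, and the assumption on $\alpha$ gives $wN^{1+2\kappa}\to0$. Thus $w_1\le L$, and each term of (4.4) is $o(w^{j+1})$ for $j<n$.

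Rescale $t$ by $w$ and use (4.8). This shows that $\nu(z)\ge n$ outside a set of $z$ of measure $o(1)$. By (4.2), $\operatorname{Per}(v)\ge(n-o(1))|\Gamma|$ outside a negligible event. Apply Lemma 4.4 to a sequence $M\uparrow n$. ∎

## 5. Conclusions

Finite perimeter of samples requires the prior to be smooth enough, but learning the perimeter of all $C^\beta$ interfaces also requires it not to be too smooth. For $1\le\kappa<3/2$ and $\alpha>1+d/2$, the exact condition is $\alpha\le7/2$. Above it, the posterior can explain unresolved roughness by additional sheets.

We have not found the threshold for other orders of blur, the best constant $M_\kappa$, or the critical $\beta$ for a given $\alpha>7/2$. Our failures occur along sequences of noise levels, and we make no claim about their size at the noise levels used in [7].

## Appendix A. Proofs Of The Prior Estimates

### A.1. Shallow Excursions

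Fix $L\le1/4$, and let $I=x+[0,L]\theta$ be a segment with uniformly random position and direction. Write $\mathsf E$ and $\mathsf P$ for averages over $I$, a prime for the derivative along $I$, and $Z_I(v)$ for the number of zeros of $v$ on $I$.

The following hold for $\mu_0$-almost every $v$, by Rice's formula, Bulinskaya's lemma [4] and Fubini's theorem. The perimeter is finite, and on almost every $I$ the zeros are simple and avoid $\Gamma$. Slicing [3] then gives Crofton's formula
$$\mathsf EZ_I(v)=c_dL\operatorname{Per}(v).\tag{A.1}$$
An *excursion* is an interval between consecutive zeros of $v$ on $I$. Its *height* is the maximum of $|v|$ on it.

**Lemma A.1.** *Let $b_0>s/(d-1)$. For large $N$, outside an event of prior probability $e^{-2N}$, the mean number of excursions of height at most $N^{-b_0}$ is at most $o(1)(1+\operatorname{Per}(v))$, uniformly in $v$.*

*Proof.* Fix a small $\epsilon>0$. For small dyadic $r$ put $t_r=r^{s+\epsilon}$ and $m=rt_r^{-1/s'}\ge1$. Since $s>1$, we can take $s'$ so close to $s$ that $mr^\epsilon\le r^{2\epsilon_1}$ for some $\epsilon_1>0$.

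Cut $I$ into equal pieces $J$ of length between $r/2$ and $r$. Assign each to the dyadic cube $Q$ of side $r$ containing its midpoint. Then $J\subset3Q$, and each cube receives on average at most $Cr^{d-1}$ pieces.

Let $n_J$ count the components of $J\cap\{v\ne0\}$ containing a point with $v'=0$ and $t_{r/2}<|v|\le t_r$. This number depends only on $v|_J$, and $\sum_Jn_J$ bounds the number of excursions with height in $(t_{r/2},t_r]$.

*A deterministic bound.* Let $\lambda_Q$ be the least number such that every segment $J'\subset3Q$ admits a polynomial $P$ of degree at most $\alpha$ with
$$|v-P|+|J'|\,|v'-P'|\le\lambda_Q|J'|^{s'}\quad\text{on }J'.$$
We can cut $J$ into at most $C(1+\lambda_Q)m$ segments $J'$ on which the right side is at most $t_{r/2}/2$. An excursion inside $J'$ of height above $t_{r/2}$ contains a local extremum of $P$, and $P$ is then nonconstant. So each $J'$ contributes at most $\alpha+2$ to $n_J$, and
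$$n_J\le C(1+\lambda_Q)m.$$
On the event in (P1), $\lambda_Q\le C_0(1+|g|_{3Q})$. Call $Q$ *regular* if $\lambda_Q\le2C_0$. The other cubes satisfy $1+\lambda_Q\le C|g|_{3Q}^2$, so together they contribute at most $CNr^{d-1-\epsilon}$ to $\mathsf E\sum_Jn_J$.

*Regular cubes.* Fix a class in (P2) and condition on $v_0$. This determines which of its cubes are regular, since adding an affine function does not change $\lambda_Q$. Let $J$ be assigned to a regular cube, and write $\xi=\xi_Q$.

On each $J'$, the critical points of $v$ lie in $\{|P'|\le t_r/|J'|\}$. This set has boundedly many components, and $v$ oscillates by at most $3t_r$ on each. So the critical values lie in boundedly many intervals of length $3t_r$. Integrating first in the constant component of $\xi$, we obtain, for every unit lattice cube $\Delta\subset\mathbb R^{d+1}$,
$$\int_\Delta n_J\,d\xi\le Cm\,t_r/r^s\le Cr^{2\epsilon_1}.$$

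Suppose $n_J>0$ for some $\xi\in\Delta$. Then $|v(x)|\le r^s$ at some $x\in J$. Take $x'\in J$ with $|x-x'|\ge r/4$, and assume by symmetry that $v(x')\ge0$. Add an affine function equal to $-Cr^s$ at $x$ and to $Cr^s$ at $x'$, with $C$ large. This translates $\Delta$ by a bounded vector, to a cube throughout which $v$ has a zero inside $J$.

These translated cubes have bounded overlap. For $|\xi|\le\log^{2/3}(1/r)$, bounded translations change the Gaussian density by a factor $r^{-o(1)}$. The remaining $\xi$ have probability smaller than any power of $r$. Hence, for small $r$,
$$E[n_J\mid v_0]\le r^{\epsilon_1}\Pr(v\text{ has a zero inside }J\mid v_0)+r^2.$$

Sum over the pieces assigned to regular cubes of the class, and average over $I$. Different cubes contribute independently given $v_0$, and each contributes at most $Cr^{d-1-\epsilon}$. Apply the first bound of (P3) to the counts $n_J$ and the second to the indicators of zeros, with $N_r=3N+\log(1/r)$ in place of $N$. Use (A.1), and add the classes and the irregular cubes. On the event in (P1), except with probability $Cre^{-3N}$,
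$$\mathsf E\sum_Jn_J\le C\big(r^{\epsilon_1}\operatorname{Per}(v)+r+N_rr^{d-1-\epsilon}\big).$$
The sum over $r\le N^{-1/(d-1-2\epsilon)}$ is $o(1)(1+\operatorname{Per}(v))$. For small $\epsilon$ these scales cover all heights up to $N^{-b_0}$. ∎

### A.2. Proof Of Proposition 2.1

Since $W(v)\to0$, we have $u\to u^\dagger$ in $L^1$. The lower bound follows from lower semicontinuity. For the upper bound we work on the events of (P1) and Lemma A.1.

*Step 1: transversal segments.* Fix a small $\tau>0$. Choose $L$ so that $\phi$ and $\nabla\phi$ oscillate by less than $\tau$ on every $I$. Call $I$ *transversal* if $|\phi|\ge\tau$ throughout $I$, or $|\phi'|\ge\tau$ throughout $I$.

On any other segment, $|\phi|,|\phi'|\le2\tau$ everywhere. At a given point this allows a set of directions of probability at most $C\tau$. By slicing, these segments contribute at most $C\tau L\operatorname{Per}(v)$ to (A.1), with $C$ independent of $\tau$ and $L$. The constants in the rest of Steps 1–4 may depend on $\tau$.

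A transversal segment contains a point $x_I$ such that $|\phi(x)|\ge\tau|x-x_I|$ on $I$. It is the zero of $\phi$ if there is one, and an endpoint otherwise. Call an excursion *wrong* if it lies on one side of $x_I$ and $u=-u^\dagger$ on it. Counting sign changes gives
$$Z_I(v)\le Z_I(\phi)+2\,\#\{\text{wrong excursions}\}+4\cdot1\{u\ne u^\dagger\text{ at an endpoint of }I\}.\tag{A.2}$$
The last term has mean $o(1)$. Put $t_*=N^{-b_0}$, with $b_0$ slightly above $s/(d-1)$. Lemma A.1 controls excursions of height at most $t_*$. Call the others *deep*, and let $k_I$ count the deep wrong excursions. We show that $\mathsf Ek_I\to0$.

*Step 2: deep excursions are long.* Take non-integers $\gamma_1\le s'$ and $\gamma_2$, slightly below $\min(s,3)$ and $\min(\bar\alpha,3)$ respectively. We may assume $\gamma_1>1$ and $\gamma_2>3/2$.

Let $(z_1,z_2)$ be an excursion of length $l$. Let $z_3$ be another zero, and let $l'$ be the diameter of the three zeros. In terms of divided differences,
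$$v(x)=(x-z_1)(x-z_2)\big(v[z_1,z_2,x]-v[z_1,z_2,z_3]\big).$$
The right side is linear in $v$. For a function of unit $C^\gamma$ norm and $x\in(z_1,z_2)$, it is at most $Cl^\gamma$ if $1<\gamma<2$, and at most $Cl^2(l')^{\gamma-2}$ if $2<\gamma<3$. Both are at most $C(l^2l')^{\gamma/3}$. Omitting the second divided difference gives the same bound with $l'=1$ and no third zero.

Apply this to $f$ and $g$. Every deep excursion satisfies
$$l^2l'\ge\Omega_I^{-3},\qquad\Omega_I:=Ct_*^{-1/\gamma_1}+C\big(\|g\|_{C^{\gamma_2}(I)}/t_*\big)^{1/\gamma_2}.\tag{A.3}$$
Fubini's theorem and interpolation give $\mathsf E\|g\|_{H^\alpha(I)}^2\le CN$, and $H^\alpha(I)\subset C^{\gamma_2}(I)$. Recall that $s+(d-1)/2=\bar\alpha$. If $b_0,\gamma_1,\gamma_2$ are close enough to their limiting values, it follows that
$$\big(\mathsf E\,\Omega_I^{2\gamma_2}\big)^{1/(2\gamma_2)}\le N^{b'/(d-1)}\quad\text{for some }b'<b.$$
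Since $2\gamma_2>3$,
$$\mathsf E\big[\Omega_I^3\log(e\Omega_I)\big]=o(h^{-3}).\tag{A.4}$$

*Step 3: many deep wrong excursions.* Let $W_I=\int_{I\cap\{u\ne u^\dagger\}}|\phi|^{1/2}$, so that $\mathsf EW_I\le h^{3/2}$. A wrong excursion of length $l$, whose far end is at distance $B$ from $x_I$, contributes at least $clB^{1/2}$ to $W_I$.

List the deep wrong excursions on one side of $x_I$, with far ends at distances $B_0<\dots<B_k$. For $i\ge1$, use the preceding far end as the third zero, so that $l_i'=B_i-B_{i-1}$. By (A.3), $B_1\ge1/\Omega_I$, and hence $\sum_{i\ge1}l_i'/B_i\le\log(e\Omega_I)$. By (A.3) and Jensen's inequality,
$$W_I\ge c\,\Omega_I^{-3/2}\sum_{i=1}^k(B_i/l_i')^{1/2}\ge c\,\Omega_I^{-3/2}k^{3/2}\log^{-1/2}(e\Omega_I).$$
Therefore $(k_I-2)_+\le CW_I^{2/3}\Omega_I\log^{1/3}(e\Omega_I)$. By Hölder's inequality and (A.4), its mean tends to zero.

*Step 4: one deep wrong excursion.* It remains to show that $\mathsf P(k_I\ge1)\to0$. Fix $T$ large. Outside a set of segments of probability at most $C/T+o(1)$, we have:

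- $W_I\le Th^{3/2}$ and $h\Omega_I=o(1)$;
- $u=u^\dagger$ and $|\phi|\ge1/T$ at both endpoints.

If $\phi$ has no zero on such a segment, then $|\phi|\ge\min(\tau,1/T)$ on it. Every wrong excursion then has $l^2\le C_Th^3$. By (A.3) with $l'=1$, it is not deep.

If $\phi(x_I)=0$, then $v$ has the wrong sign on one side of $x_I$, up to a first zero $z_3$. We have $|z_3-x_I|\le C_Th$, and $z_3$ is not an endpoint of a wrong excursion. Every wrong excursion satisfies $l^3\le l^2B\le C_Th^3$ and $l'\le B+C_Th$. Thus $l^2l'\le C_Th^3$, and again it is not deep.

Letting $T\to\infty$ after $N$ gives $\mathsf Ek_I\to0$.

*Step 5: conclusion.* Combining (A.1), (A.2) and Lemma A.1,
$$\operatorname{Per}(v)\le\operatorname{Per}(\phi)+C\tau\operatorname{Per}(v)+o(1)(1+\operatorname{Per}(v)),$$
with $C$ independent of $\tau$. Since $\operatorname{Per}(v)<\infty$, the result follows on letting $N\to\infty$ and then $\tau\to0$. ∎

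### A.3. Proof Of Proposition 2.2

*Step 1: a small remainder.* Let $x_1,\dots,x_n$ be a maximal $\ell$-separated subset of $\Gamma$, so that $n\le C\ell^{1-d}$. Let $T_i$ be its Voronoi cells in $D$.

Let $B$ be the set of functions $v_1$ with $\|v_1\|_{C^{s'}}\le1$ whose derivatives of all orders $0\le j<s'$ are bounded by $\ell^{s'}$ at every $x_i$. The Khatri–Šidák inequality says that a symmetric convex set and a symmetric slab are positively correlated. Hence
$$\mu_0(B)\ge\exp\big(-C\ell^{1-d}\log(1/\ell)\big).$$
By Taylor's theorem, $|v_1|\le C(\ell+\delta)^{s'}$ for $v_1\in B$.

*Step 2: shifts.* Let $0\le b_i\le1$ be a standard bump supported in $B(x_i,\ell/2)$ and equal to one on $B(x_i,\ell/4)$. For $\theta\in\{\pm1\}^n$ define
$$g_\theta=\ell^{s'}h^{-1}G+C_1S(\phi)\sum_{r\ge\ell/2}r^{s'}\chi_r+M\ell^{s'}\sum_i\theta_ib_i.$$
Each of the three terms has $H^\alpha$ norm at most $C\ell^{s'-\bar\alpha}\log(1/\ell)$. For $s'$ close to $s$, this gives $\|g_\theta\|_\alpha^2\le\ell^{1-d-\epsilon/2}$.

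Let $v=v_1+g_\theta$ with $v_1\in B$, and put $R=S(v)-S(F)$. For large $C_1$, $R$ vanishes on $\{\delta\ge2\ell\}$. On $\{\delta\le2\ell\}$,
$$h\ell^{-s'}v=F+Mh\sum_i\theta_ib_i+O(h),$$
where the implied constant does not depend on $M$. In particular, $R$ is supported in $\{|F|\le(M+C)h\}$.

The mass $m_i=\int_{T_i}R$ depends on $\theta$ only through $\theta_i$. By (b), we can fix $M$ so large that $\theta_im_i\ge0$. Also $|m_i|\le Ch\ell^{d-1}$.

*Step 3: balancing the masses.* Order the $x_i$ so that those in any dyadic cube are consecutive. As in error diffusion, choose each $\theta_i$ with sign opposite to $m_1+\dots+m_{i-1}$. All partial sums are then at most $Ch\ell^{d-1}$ in modulus, so
$$\Big|\sum_{x_i\in Q}m_i\Big|\le Ch\ell^{d-1}\quad\text{for every dyadic cube }Q.\tag{A.5}$$

For $r\le\ell$, (b) gives $|R*\varphi_r|\le Ch/r$ and $\|R\|_{L^1}\le Ch$. Hence $\|R*\varphi_r\|_{L^2}^2\le Ch^2/r$.

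For $r>\ell$,
$$R*\varphi_r(x)=\sum_im_i\varphi_r(x-x_i)+O(h\ell r^{-2}).$$
Move each $x_i$ to the centre of its dyadic cube of side $r'$, successively for $r'$ from about $\ell$ up to $r$. Each move involves at most $C(r/r')^{d-1}$ cubes. By (A.5), it changes the sum by at most
$$C(r/r')^{d-1}\,h\ell^{d-1}\,r'r^{-d-1}\le Ch\ell r^{-2}.$$
The final sum has boundedly many terms and obeys the same bound. Thus $|R*\varphi_r|\le Ch\ell r^{-2}\log(2r/\ell)$, on a support of volume at most $Cr$.

Since $1\le\kappa<3/2$, (1.3) now gives
$$\|R\|_{-\kappa}^2\le Ch^2\sum_{r\le\ell}r^{2\kappa-1}+Ch^2\ell^2\sum_{r>\ell}r^{2\kappa-3}\log^2(2r/\ell)\le Ch^2\ell^{2\kappa-1}.$$

*Step 4: probability.* For every $v_1\in B$, some $\theta$ puts $v_1+g_\theta$ in the required event. So one $\theta$ works on a set $B'$ with $\mu_0(B')\ge2^{-n}\mu_0(B)$. By the Cameron–Martin formula and Cauchy–Schwarz,
$$\mu_0(B'+g_\theta)\ge\mu_0(B')^2e^{-C\|g_\theta\|_\alpha^2}\ge\exp(-\ell^{1-d-\epsilon})$$
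for small $\ell$. ∎
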